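\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\mean}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Zf}{\mathbb{Z}_{\mathrm f}}
\newcommand{\Uset}{\mathbb{U}}
\newcommand{\Yset}{\mathbb{Y}}
\newcommand{\Tset}{\mathbb{T}}
\newcommand{\hankel}{\mathcal{H}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sy}{\mathsf{y}}
\newcommand{\sz}{\mathsf{z}}
\newcommand{\sw}{\mathsf{w}}
\newcommand{\dd}{\mathrm{d}}

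\title{On the Closed-Loop Analysis of Data-Driven Stochastic
Output-Feedback Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recorded trajectories can replace a model in the predictive control of stochastic
linear systems. For one such output-feedback scheme, a theorem of Pan, Ou, and
Faulwasser asserts recursive feasibility, an expected cost decay, and an average
performance bound. This paper gives a short, self-contained proof in their setting:
persistently exciting data with exact disturbance records, zero-mean i.i.d.\
disturbances of known covariance, terminal ingredients, and a feasible start with
finite expected cost. The proof treats a whole prediction as one vector. One linear
shift and one quadratic identity then replace the coefficient-wise analysis, and no
version of the fundamental lemma is needed. For the original algorithm, we obtain
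recursive feasibility for every disturbance law and the two cost bounds for every law
without atoms. For laws with atoms, the cost bounds hold once a policy constraint is
dropped in one degenerate case. An example shows that they can fail without this
amendment.
\end{abstract}

\section{Introduction}
Many data-driven predictive controllers take their predictions from the column span
of a Hankel matrix, as justified by the fundamental lemma of Willems et
al.~\cite{Willems2005}. Polynomial Chaos Expansions (PCE) carry this idea over to
systems with random disturbances~\cite{Pan21s}. On this basis, Pan, Ou, and
Faulwasser~\cite{Source} design an output-feedback scheme that needs only two moments
of the disturbance. Its Optimal Control Problem (OCP) optimizes over affine
disturbance feedback~\cite{Goulart2006}. It switches between a measured and a backup
initial condition, as in~\cite{Farina2013}, and it conditions the cost on the current
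measurement, as in~\cite{Hewing2020}.

The closed-loop guarantees are stated in \cite[Thm.~1]{Source}. Their proof rests on
a controllability lemma and on the stochastic fundamental lemma. It first treats an
auxiliary OCP in an enlarged PCE basis, then returns to the original basis through
the Hankel multipliers, and finally compares costs stage by stage and coefficient by
coefficient. We know of no other proof. The variant with interpolated initial
conditions in~\cite{PanL4DC} is analyzed by reduction to~\cite{Source}. Related
guarantees concern other algorithms: \cite{Hewing2020,Schiessl2026,Teutsch2026} fix
the feedback gain offline, while \cite{Bartos2025} optimizes it for a known model
with Gaussian noise.

The present paper shortens the analysis as follows.
i)~We write the candidate solution by means of one linear shift, which lowers a fixed
quadratic form by exactly the first stage cost. Applying this identity to the realized
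prediction gives the cost decay with a single conditional expectation.
ii)~We show by a direct rank argument that the Hankel multipliers can be eliminated.
Neither controllability nor a fundamental lemma enters.
iii)~We close a gap. The proof in \cite{Source} takes the candidate to satisfy the
policy constraint, which may be untrue if the backup initial condition has zero
variance. This event has probability zero for atomless disturbances. For
disturbances with atoms it can invalidate the cost bounds, and we give an amendment
that restores them.

No result of \cite{Source} is invoked, but several ideas are borrowed. The candidate
is part of the algorithm and is due to~\cite{Source}. So are the terminal covariance
estimate and the observation that projection does not increase variances. Regarding
predictions as the state of an autonomous system with a Lyapunov equation is familiar
from model-based control~\cite{Kouvaritakis2000,Kouvaritakis2016}, as is the final
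telescoping sum. The rank argument adapts a classical way of transferring excitation
through a linear system, cf.~\cite{Green1986,Lai1986}. The two-point distribution used
for the chance constraints is the extremal case of Cantelli's inequality,
cf.~\cite{Calafiore2006}.

\subsubsection*{Notation}
The integers from $a$ to $b$ form the set $\I_{[a,b]}$. The random signals
$U_k,Y_k,Z_k,W_k$ have realizations $u_k,y_k,z_k,w_k$, and $v_{[a,b]}$ stacks
$v_a,\dots,v_b$. We write $\Sigma[\cdot]$ for the covariance and $M^\dagger$ for the
Moore--Penrose inverse. For a vector or matrix $V$ and $Q\succeq0$, let
$\|V\|_Q^2\doteq\tr(V^\top QV)$ and $\|V\|\doteq\|V\|_I$. Note that
\begin{equation}\label{eq:contraction}
OO^\top\preceq I\quad\Longrightarrow\quad\|VO\|_Q\le\|V\|_Q .
\end{equation}

\begin{definition}
The Hankel matrix $\hankel_L(v_{[0,T-1]})$ has the columns $v_{[t,t+L-1]}$,
$t\in\I_{[0,T-L]}$. If its rows are linearly independent, $v$ is persistently exciting
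of order $L$.
\end{definition}

\section{Preliminaries}
The plant has $n_u\ge1$ inputs, $n_y\ge1$ outputs, and lag $p\ge1$. It obeys
\begin{equation}\label{eq:ARX}
y_k=\Phi z_k+Du_k+w_k,\qquad
z_k\doteq\begin{bmatrix}u_{[k-p,k-1]}\\ y_{[k-p,k-1]}\end{bmatrix}\in\R^{n_z},
\qquad n_z=p(n_u+n_y).
\end{equation}
Equivalently, $z_{k+1}=Az_k+Bu_k+Ew_k$ and $y_k=E^\top z_{k+1}$, where
$E=[0,\,I_{n_y}]^\top$ and $A,B$ are determined by the unknown $\Phi,D$.

\begin{assumption}[Data]\label{ass:data}
Inputs and outputs are measured online. A fixed trajectory
$(u^\dd,w^\dd,y^\dd)_{[0,T-1]}$ of \eqref{eq:ARX} has been recorded exactly, and
$(u^\dd,w^\dd)$ is persistently exciting of order $n_z+N$, where $N\ge1$ is the
prediction horizon.
\end{assumption}

\begin{assumption}[Disturbances]\label{ass:noise}
The $W_k$, $k\in\N$, are i.i.d.\ and independent of $Z_0$. They have mean zero and
covariance $\Sigma_W=MM^\top$, where $M\in\R^{n_y\times n_\eta}$ may have any rank.
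\end{assumption}

\section{Chance Constraints and Terminal Ingredients}
The stage cost is $\ell(u,y)\doteq\|u\|_R^2+\|y\|_Q^2$ with $R\succ0$ and $Q\succeq0$.
Predicted inputs and outputs are subject to finitely many constraints
\begin{equation}\label{eq:chance}
\prob[a_{u,i}^\top U\le1]\ge1-\varepsilon_u,\qquad
\prob[a_{y,i}^\top Y\le1]\ge1-\varepsilon_y,\qquad\varepsilon_u,\varepsilon_y\in(0,1),
\end{equation}
which are imposed for all joint laws with the given first two moments.

\begin{assumption}[Terminal ingredients]\label{ass:terminal}
The gain $K$, the weights $P,\Gamma\succeq0$, and the level $\gamma$ satisfy, with
$A_K\doteq A+BK$,
\begin{subequations}
\begin{gather}
P=A_K^\top PA_K+K^\top RK+A_K^\top EQE^\top A_K,\label{eq:P}\\
\Gamma=A_K^\top\Gamma A_K+I,\qquad
\gamma=\lambda_{\max}(\Gamma)\tr(\Sigma_WE^\top\Gamma E).\label{eq:Gamma}
\end{gather}
\end{subequations}
The set $\Zf\subseteq\R^{n_z}$ has the following property. Let $\mean[Z]\in\Zf$ and
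$\tr(\Gamma\Sigma[Z])\le\gamma$, and let $W$ be uncorrelated with $Z$, with mean zero
and covariance $\Sigma_W$. Then $A_K\mean[Z]\in\Zf$, and \eqref{eq:chance} holds for
$U=KZ$ and $Y=E^\top A_KZ+W$.
\end{assumption}

The OCP describes a random vector by its matrix of PCE coefficients $[v,V]$, where $v$
is the mean and $VV^\top$ is the covariance. With
$\sigma(\varepsilon)\doteq\sqrt{(1-\varepsilon)/\varepsilon}$, its constraint sets are
\begin{align*}
\Uset&\doteq\{[v,V] : a_{u,i}^\top v+\sigma(\varepsilon_u)\|a_{u,i}^\top V\|\le1\ \text{for all } i\},\\
\Yset&\doteq\{[v,V] : a_{y,i}^\top v+\sigma(\varepsilon_y)\|a_{y,i}^\top V\|\le1\ \text{for all } i\},\\
\Tset&\doteq\{[v,V] : v\in\Zf,\ \|V\|_\Gamma^2\le\gamma\},
\end{align*}
where $V$ may have any number of columns.

\begin{lemma}[Terminal step]\label{lem:terminal}
Under Assumption~\ref{ass:terminal}, $C\in\Tset$ implies $KC\in\Uset$,
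$[E^\top A_KC,\,M]\in\Yset$, and $[A_KC,\,EM]\in\Tset$.
\end{lemma}
The proof is in Appendix~A.

\section{Data-Driven Prediction}
\subsection{Input-Output Windows}
A \emph{window} is an arbitrary vector $x$ that stacks inputs $u_{[-p,N-1]}$ and
outputs $y_{[-p,N-1]}$. The linear maps $\su_t(x)$, $\sy_t(x)$, and $\sz_t(x)$ read off
its input, output, and extended state at time $t$. Its disturbances and its cost are
\[
\sw_t(x)\doteq\sy_t(x)-\Phi\sz_t(x)-D\su_t(x),\quad t\in\I_{[0,N-1]},\qquad
|x|^2\doteq\sum_{t=0}^{N-1}\ell(\su_t(x),\sy_t(x))+\|\sz_N(x)\|_P^2 .
\]
On a matrix of windows, the linear maps act column by column, and $|\cdot|^2$ sums over
the columns. Put
\[
H\doteq\begin{bmatrix}\hankel_{N+p}(u^\dd_{[0,T-1]})\\ \hankel_{N+p}(y^\dd_{[0,T-1]})\end{bmatrix},
\qquad H_w\doteq\hankel_N(w^\dd_{[p,T-1]}).
\]
The columns of $H$ are windows, and the columns of $H_w$ are their disturbances.

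\begin{lemma}[The data span all windows]\label{lem:rank}
Under Assumption~\ref{ass:data}, $H$ has full row rank.
\end{lemma}
The proof is in Appendix~B.

\subsection{The Optimal Control Problem}
Each PCE index in \cite[OCP~(21)]{Source} contributes one window. We collect these
windows in a \emph{plan}
\[
X=[m,\,d,\,S_0,\dots,S_{N-1}].
\]
The column $m$ is the mean. The column $d$ belongs to the scalar germ of the initial
condition, and the $n_\eta$ columns of $S_i$ belong to the disturbance $i$ steps ahead.
Given an initial condition $\bar z=[\bar z^0,\bar z^1]\in\R^{n_z\times2}$ and a
realization $\xi\in\R$ of the germ, the OCP reads
\begin{subequations}\label{eq:OCP}
\begin{align}
\min\quad&J(X,\xi)\doteq|m+\xi d|^2+\sum_{i=0}^{N-1}|S_i|^2\\
\text{s.t.}\quad&Hg=X,\quad H_wg=[0,\,0,\,I_N\otimes M],\label{eq:hankel}\\
&\sz_0(X)=[\bar z,\,0],\label{eq:init}\\
&\su_t(S_i)=K_{t,i}M,\quad K_{t,i}=0\ \text{for } i\ge t,\label{eq:policy}\\
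&\su_t(X)\in\Uset,\quad\sy_t(X)\in\Yset,\quad\sz_N(X)\in\Tset,\label{eq:ineq}\\
&\su_t(d)=K_t\bar z^1,\label{eq:gain}
\end{align}
\end{subequations}
for $t,i\in\I_{[0,N-1]}$. The decision variables are $X$, $g$, $K_{t,i}$, and $K_t$.

By Lemma~\ref{lem:rank}, a matrix $g$ satisfying \eqref{eq:hankel} exists if and only if
\begin{equation}\label{eq:dyn}
\sw_t(m)=\sw_t(d)=0,\qquad\sw_t(S_i)=\delta_{ti}M,\qquad t,i\in\I_{[0,N-1]},
\end{equation}
with the Kronecker symbol $\delta_{ti}$. In particular, \eqref{eq:init},
\eqref{eq:policy}, and \eqref{eq:dyn} give
\begin{equation}\label{eq:causal}
\su_0(S_i)=0,\quad\sy_0(S_i)=0,\quad\sz_1(S_i)=0\qquad\text{for } i\ge1.
\end{equation}
Constraints \eqref{eq:policy} and \eqref{eq:gain} together form the policy constraint
\cite[(21d)]{Source}. Since $K_t$ is free, \eqref{eq:gain} is void if $\bar z^1\ne0$. If
$\bar z^1=0$, it forces $d=0$.

\section{Stochastic Output Feedback in Closed Loop}
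\subsection{Recursive Feasibility via the Shift}
For a window $x$ with $z=\sz_N(x)$, let $Fx$ be the window obtained by deleting the
oldest sample and appending the sample $(Kz,\,E^\top A_Kz)$. The map $F$ is linear. It
moves all signals one step earlier, and $\sw_{N-1}(Fx)=0$ and $\sz_N(Fx)=A_Kz$. Let $G$
be the matrix of windows with $\sy_{N-1}(G)=M$ and all other entries zero, so that
$\sw_t(G)=\delta_{t,N-1}M$ and $\sz_N(G)=EM$.

By \eqref{eq:P}, the cost of the appended sample plus the new terminal cost equals the
old terminal cost. Hence
\begin{equation}\label{eq:key}
|Fx|^2=|x|^2-\ell(\su_0(x),\sy_0(x)),\qquad
|G|^2=\alpha\doteq\tr\big(\Sigma_W(Q+E^\top PE)\big).
\end{equation}
For $\tau\in\R^{1+n_\eta}$, the candidate and the backup initial condition of
\cite{Source} are
\begin{align}
\hat X(\tau)&\doteq[FX,\,G]\diag(1,\tau,I_{Nn_\eta})
=\big[Fm,\ F[d,S_0]\tau,\ FS_1,\dots,FS_{N-1},\ G\big],\label{eq:candidate}\\
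\hat z(\tau)&\doteq\big[\sz_1(m),\ \sz_1([d,S_0])\tau\big].\notag
\end{align}

\begin{proposition}[Feasibility of the candidate]\label{prop:feasible}
Under Assumptions~\ref{ass:data} and~\ref{ass:terminal}, let $X$ satisfy
\eqref{eq:hankel}--\eqref{eq:ineq} for some initial condition, and let $\|\tau\|\le1$.
Then $\hat X(\tau)$ satisfies \eqref{eq:hankel}--\eqref{eq:ineq} for
$\bar z=\hat z(\tau)$.
\end{proposition}
The proof is in Appendix~C.

\subsection{The Predictive Control Algorithm}
\begin{algo}[Online phase of {\cite[Alg.~1]{Source}}]\label{alg}
Fix $\xi_0\in\R$ and set $\hat J_0=+\infty$. For $k=0,1,\dots$:
\begin{enumerate}
\item Solve the \emph{measured problem}, which is \eqref{eq:OCP} with $\xi=\xi_k$ and
$\bar z=[z_k,0]$. If it is infeasible or its value exceeds $\hat J_k$, solve instead the
\emph{backup problem}, with $\xi=\xi_k$ and $\bar z=\hat z_k$. Let $X$ be the resulting
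minimizer, and put $V_k\doteq J(X,\xi_k)$.
\item Apply $u_k=\su_0(m+\xi_kd)$ and measure $y_k$.
\item Put $\eta_k\doteq M^\dagger\big(y_k-\sy_0(m+\xi_kd)\big)$. Define $\xi_{k+1}\ge0$
and a unit vector $\tau$, which is arbitrary if $\xi_{k+1}=0$, by
\begin{equation}\label{eq:polar}
\xi_{k+1}\tau=[\xi_k,\ \eta_k^\top]^\top .
\end{equation}
Set $\hat z_{k+1}\doteq\hat z(\tau)$ and $\hat J_{k+1}\doteq J(\hat X(\tau),\xi_{k+1})$.
\end{enumerate}
\end{algo}
As in \cite{Source}, the definition of the closed loop presupposes that feasible problems
have minimizers and that all choices are measurable functions of the past.

The \emph{amended algorithm} omits \eqref{eq:gain} from the backup problem. It differs from
Algorithm~\ref{alg} only at steps where the second column $\hat z_k^1$ of $\hat z_k$
vanishes. The formulation in \cite{PanL4DC} likewise imposes causality without
\eqref{eq:gain}.

\subsection{Closed-Loop Guarantees}
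\begin{theorem}[Closed-loop properties, cf.\ {\cite[Thm.~1]{Source}}]\label{thm:main}
Under Assumptions~\ref{ass:data}--\ref{ass:terminal}, let the measured problem be feasible
at $k=0$.
\begin{itemize}
\item[i)] For Algorithm~\ref{alg} and for the amended algorithm, the selected problem is
feasible at every $k\in\N$.
\end{itemize}
Suppose further that $\mean[V_0]<\infty$. Consider Algorithm~\ref{alg} with a disturbance
law without atoms, or the amended algorithm with any disturbance law. Then:
\begin{itemize}
\item[ii)] For every $k\in\N$,
\[
\mean[V_{k+1}-V_k]\le-\mean\big[\|U_k\|_R^2+\|Y_k\|_Q^2\big]+\alpha .
\]
\item[iii)] The average cost satisfies
\[
\limsup_{k\to\infty}\frac1k\sum_{i=0}^k\mean\big[\|U_i\|_R^2+\|Y_i\|_Q^2\big]\le\alpha .
\]
\end{itemize}
\end{theorem}
The proof is in Appendix~D. In \cite{Source}, ii) and iii) are also asserted for
Algorithm~\ref{alg} when the law has atoms. We omit this case because the assertion is
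false in that generality; see Section~\ref{sec:example}.

\begin{remark}[Reading of the original statement]
The remaining differences only make conventions of \cite{Source} explicit. The excitation
order in Assumption~\ref{ass:data} is that of \cite[Lem.~4]{Source}, which the original
proof uses. The condition $\mean[V_0]<\infty$ is implied there by the requirement
$V_k\in\mathcal L^2$, and it is automatic for deterministic $Z_0$. The terminal bound in
Assumption~\ref{ass:terminal} concerns the covariance, as in \cite[(21g)]{Source} and in
the text of that paper, although \cite[(7g)]{Source} is printed without centering.
Finally, we write $\limsup$, since the existence of the limit is not established in
\cite{Source} or here.
\end{remark}

\section{Example}\label{sec:example}
This section is not needed for the proof of Theorem~\ref{thm:main}. It shows that ii) and
iii) can fail for Algorithm~\ref{alg} if the law has atoms. We use a particular $\xi_0$ and
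a particular choice among minimizers, both of which \cite{Source} leaves free.

Let $y_k=y_{k-1}+u_k+w_k$, where $W_k=\pm1$ with equal probability. Take $p=1$, $N=2$,
$M=Q=1$, $R=6$, and trivial chance constraints ($a_{u,i}=a_{y,i}=0$).
Assumption~\ref{ass:terminal} holds with
\[
K=[0,\,-\tfrac13],\quad P=\diag(0,2),\quad\Gamma=\diag(1,2),\quad\gamma=4,\quad
\Zf=\R\times\{0\},
\]
and $\alpha=3$. Use any data satisfying Assumption~\ref{ass:data}. Start from $z_0=0$ and
$\xi_0=3$, so that $\xi_k\ge3$ for all $k$. With $c_k\doteq u_k+y_{k-1}/3$ we have
$6u_k^2+3(y_{k-1}+u_k)^2=2y_{k-1}^2+9c_k^2$, and therefore
\begin{equation}\label{eq:excess}
\sum_{i=0}^k\mean[\ell(U_i,Y_i)]=(k+1)\alpha+9\sum_{i=0}^k\mean[c_i^2]-2\,\mean[Y_k^2].
\end{equation}
Write $s=y_{k-1}$. By the same identity, a disturbance-free window starting at $z_k$ costs
$2s^2+9(c_0^2+c_1^2)$, with $c_0,c_1$ evaluated along the window. By \eqref{eq:consistent}
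below, $m+\xi_kd$ is such a window. The block $S_1=G$ is fixed, and the cheapest $S_0$ has
$\su_1(S_0)=-1/3$. These two blocks use $2+1$ of the terminal budget $\gamma=4$, which
leaves $\|\sz_2(d)\|_\Gamma^2\le1$.

\emph{The minimizers.}
Call a step \emph{rigid} if the selected problem has $\bar z^1=0$. Then $d=0$, the terminal
constraint reads $\frac49s+\frac23c_0+c_1=0$, and the minimizer has $c_0=-8s/39$. Hence
$y_k=\frac6{13}s+w_k$.

At any other step, let $e$ be the output entry of $\xi_k\bar z^1$. Let $m+\xi_kd$ follow
the feedback $K$, and determine the two inputs of $d$ by
\[
\xi_k\sy_0(d)=\begin{cases}e,&|e|=1,\\ 0,&\text{otherwise},\end{cases}
\qquad\xi_k\sy_1(d)=\tfrac49s .
\]
Then $\sy_1(m)=0$. If $|s|\le3$, we also have
$\xi_k^2\|\sz_2(d)\|_\Gamma^2\le(7/3)^2+2(4/3)^2=9\le\xi_k^2$. This plan is thus feasible,
and it is optimal because $c_0=c_1=0$. It gives $y_k=\frac23s+w_k$. By induction,
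$|y_k|\le3$ for all $k$.

\emph{Rigid steps recur.}
Call a non-rigid step \emph{critical} if $|e|=1$. We have
\[
\xi_{k+1}\hat z^1_{k+1}=[\xi_k\su_0(d),\ \xi_k\sy_0(d)+w_k]^\top .
\]
At a critical step, $\su_0(d)=0$, so $w_k=-e$ makes the next step rigid. A non-critical
step is followed by a rigid step or by a critical step with $e=w_k$.

From any history, at most one prescribed disturbance therefore leads to a non-critical
step $j$. Put $r=y_{j-1}+u_j$. Prescribe $w_j=-\sgn r$ if $|r|\le3/4$ and $w_j=\sgn r$
otherwise, with $\sgn0=1$. Then $|y_j|\ge1/4$. If step $j+1$ is not rigid, prescribe
$w_{j+1}=-w_j$. Step $j+2$ is then rigid, and $|y_{j+1}|=|2r-w_j|/3\ge1/6$.

Consequently, with probability at least $1/8$, any four consecutive steps contain a rigid
step with $|s|\ge1/6$, at which $|c_k|\ge4/117$. By \eqref{eq:excess}, the lower limit of
the average cost exceeds $\alpha$. So iii) fails, and so does ii), which implies it.

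\section{Conclusions}
Once predictions are written as windows, the closed-loop analysis of \cite{Source} reduces
to the contraction property \eqref{eq:contraction} and the shift identity \eqref{eq:key}.
Under the hypotheses of Theorem~\ref{thm:main}, the original algorithm is recursively
feasible, and it meets both cost bounds for atomless disturbances. Omitting
\eqref{eq:gain} from the backup problem extends the bounds to disturbances with atoms.

\section*{Appendix}

\subsection*{A. Proof of Lemma~\ref{lem:terminal}}
Write $C=[z,\Lambda]$. For any random vector $\theta=(\theta',\theta'')$ with zero mean and
identity covariance, Assumption~\ref{ass:terminal} applies to $Z=z+\Lambda\theta'$ and
$W=M\theta''$. It gives $A_Kz\in\Zf$ and inequalities of the form
$\prob[b+c^\top\theta\le1]\ge1-\varepsilon$. The first two claims amount to
$b+\sigma(\varepsilon)\|c\|\le1$, which is clear for $c=0$.

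For $c\ne0$, fix $\varepsilon'\in(\varepsilon,1)$. Give $\theta$ independent standardized
coordinates in an orthonormal basis beginning with $c/\|c\|$. Let the first coordinate
equal $\sigma(\varepsilon')$ with probability $\varepsilon'$ and $-1/\sigma(\varepsilon')$
otherwise. A value of probability $\varepsilon'>\varepsilon$ cannot be a violation, so
$b+\sigma(\varepsilon')\|c\|\le1$. Now let $\varepsilon'\downarrow\varepsilon$.

For the third claim, \eqref{eq:Gamma} gives $\lambda\doteq\lambda_{\max}(\Gamma)\ge1$ and
\[
\|[A_K\Lambda,\,EM]\|_\Gamma^2=\|\Lambda\|_\Gamma^2-\|\Lambda\|^2+\gamma/\lambda
\le(1-1/\lambda)\|\Lambda\|_\Gamma^2+\gamma/\lambda\le\gamma.\tag*{$\square$}
\]

\subsection*{B. Proof of Lemma~\ref{lem:rank}}
With the forward time shift $q$, the data satisfy
$a(q)y^\dd_t=b(q)u^\dd_t+q^pw^\dd_t$ for $t\in\I_{[0,T-p-1]}$. Here $a$ and $b$ are matrix
polynomials of degree at most $p$, and $a$ has leading term $q^pI$. A row vector that
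annihilates $H$ is a pair of polynomial rows $r_u,r_y$ of degree less than $N+p$ with
$r_u(q)u^\dd_t+r_y(q)y^\dd_t=0$ for $t\in\I_{[0,T-N-p]}$.

Apply $\det a(q)$ to this relation and substitute $(\det a)I=(\adj a)\,a$. With
$\nu\doteq N+p+pn_y$, this gives
\[
\big((\det a)\,r_u+r_y(\adj a)\,b\big)(q)\,u^\dd_t+q^p(r_y\adj a)(q)\,w^\dd_t=0,
\qquad t\in\I_{[0,T-\nu]} .
\]
Both polynomial rows have degree less than $\nu\le N+n_z$, so both vanish by persistency of
excitation. Since $\det a\neq0$, the second yields $r_y=0$, and then the first yields
$r_u=0$.\hfill$\square$

\subsection*{C. Proof of Proposition~\ref{prop:feasible}}
The map $F$ lowers the time index by one, and \eqref{eq:candidate} lowers the block index by
one. Hence \eqref{eq:dyn} and \eqref{eq:policy} are inherited for $t\le N-2$. For $t=N-1$,
\eqref{eq:dyn} holds by the definitions of $F$ and $G$. So does \eqref{eq:policy}, since
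$\su_{N-1}(G)=0$ and $\su_{N-1}(FS_i)=K\sz_N(S_i)$, where $\sz_N(S_i)$ has the right factor
$M$ by \eqref{eq:init}, \eqref{eq:policy}, and \eqref{eq:dyn}. Condition \eqref{eq:init}
follows from $\sz_0(Fx)=\sz_1(x)$ and \eqref{eq:causal}.

Next, $[FX,G]$ satisfies \eqref{eq:ineq}. For $t\le N-2$, its inputs and outputs are those
of $X$ at time $t+1$, padded with zero columns. Its last input, last output, and terminal
state are covered by Lemma~\ref{lem:terminal} with $C=\sz_N(X)$. Multiplication by
$\diag(1,\tau,I)$ fixes the first column, and by \eqref{eq:contraction} it increases none of
the norms in $\Uset$, $\Yset$, and $\Tset$.\hfill$\square$

\subsection*{D. Proof of Theorem~\ref{thm:main}}
\noindent\textbf{Assertion i):}
Let $X$ be the plan selected at step $k$. By Proposition~\ref{prop:feasible}, $\hat X(\tau)$
is feasible for the next backup problem, unless \eqref{eq:gain} is imposed and
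$\hat z^1_{k+1}=0$. In that case $\hat z(0)=\hat z(\tau)$, and $\hat X(0)$ is feasible.

\medskip\noindent\textbf{Assertion ii):}
We first show that, almost surely, each initial condition used at step $k$ satisfies
\begin{equation}\label{eq:consistent}
\bar z^0+\xi_k\bar z^1=z_k .
\end{equation}
This is trivial for the measured problem, and hence for $k=0$. Assume it at step $k$. Then
$\sy_0(m+\xi_kd)=\Phi z_k+Du_k$, so $\eta_k=M^\dagger w_k$. Also $M\eta_k=w_k$ almost surely,
because $(I-MM^\dagger)W_k$ has zero mean and zero covariance. The window
\[
x\doteq m+\xi_kd+S_0\eta_k
\]
therefore has $\sz_0(x)=z_k$, $\su_0(x)=u_k$, and $\sw_0(x)=w_k$. It follows that
$\sy_0(x)=y_k$ and $\sz_1(x)=z_{k+1}$. By \eqref{eq:polar}, the first two columns of
$\hat X(\tau)$ satisfy $\hat m+\xi_{k+1}\hat d=Fx$. Applying $\sz_0$ gives
\eqref{eq:consistent} for $\hat z_{k+1}$.

The same relation, together with \eqref{eq:key} and \eqref{eq:causal}, gives the cost of the
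candidate:
\[
\hat J_{k+1}=|Fx|^2+\sum_{i\ge1}|FS_i|^2+|G|^2
=|x|^2+\sum_{i\ge1}|S_i|^2-\ell(u_k,y_k)+\alpha .
\]
Let $\mean_k$ denote expectation given $Z_0,W_0,\dots,W_{k-1}$. These variables determine $X$
and $\xi_k$. The vector $\eta_k$ is independent of them, with mean zero and covariance
$M^\dagger M\preceq I$. Thus $\mean_k[|x|^2]\le|m+\xi_kd|^2+|S_0|^2$, and
\begin{equation}\label{eq:drift}
\mean_k\big[\hat J_{k+1}+\ell(U_k,Y_k)\big]\le V_k+\alpha .
\end{equation}

Whenever $\hat X(\tau)$ is feasible for the backup problem, the selection rule gives
$V_{k+1}\le\hat J_{k+1}$. Moreover, $V_{k+1}$ is then the least of the computed values, which
is its definition in \cite{Source}. For the amended algorithm, $\hat X(\tau)$ is always
feasible. For Algorithm~\ref{alg}, infeasibility requires $\hat z^1_{k+1}=0$. By
\eqref{eq:consistent}, this forces $z_{k+1}=\sz_1(m)$, that is,
$w_k=\sy_0(m)-\Phi z_k-Du_k$. The right-hand side is determined by the past, so this event has
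probability zero if the law has no atoms.

In both cases, \eqref{eq:drift} yields
$\mean[V_{k+1}]+\mean[\ell(U_k,Y_k)]\le\mean[V_k]+\alpha$. All terms are nonnegative, and they
are finite by induction. This proves ii).

\medskip\noindent\textbf{Assertion iii):}
Summing ii) and using $V_{k+1}\ge0$ gives
$\sum_{i=0}^k\mean[\ell(U_i,Y_i)]\le\mean[V_0]+(k+1)\alpha$. Divide by $k$ and let
$k\to\infty$.\hfill$\square$

\end{document}
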